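# A Short Proof of the Classification of Equivariant Polynomial Functional Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural functional networks (NFNs) take the weights of other networks as input and are designed to respect the symmetries of those weights. Among linear combinations of *stable polynomial terms*, Vo et al. (2025) classified the layers that are invariant or equivariant under neuron permutations and positive scalings. Their proof first studies the linear dependences among these terms and then solves eight families of parameter-sharing constraints. We give a proof that needs neither step. A single scaling, which multiplies each hidden neuron by its own prime number, determines which terms can occur. Permutations then tie their coefficients together. The argument is elementary and covers all depths, widths, feature dimensions and connection matrices. Separately, we sharpen the linear dependence theorem of Vo et al. by determining all relations among the stable polynomial terms.

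## 1. Introduction

An NFN processes the parameters of a neural network as data, for example to predict how well that network generalizes or to edit the function it represents (Navon et al., 2023; Zhou et al., 2023). Reordering the hidden neurons of a ReLU network does not change its function. Neither does multiplying the incoming weights and the bias of a hidden neuron by a positive number while dividing its outgoing weights by that number. The layers of an NFN should therefore commute with both operations.

Tran et al. (2024) found all affine layers with this property. These layers cannot combine weights from different layers of the input network. To remove that restriction, Vo et al. (2025) admitted certain products of weight matrices and bias vectors, whose entries they call stable polynomial terms. Their main theorem lists the invariant linear combinations of these terms, and a companion result lists the equivariant ones. The resulting layers make up the MAGEP-NFN architecture.

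The original proof compares coefficients in the identity $I(gU)=I(U)$. Because the stable polynomial terms are linearly dependent, this requires a long preliminary analysis of their relations. We observe that the relations are irrelevant to the classification. Every term is an eigenvector of every scaling. If an eigenvector is written as a sum of eigenvectors, the summands with other eigenvalues can be deleted, whether or not they are independent.

### 1.1. Contribution

1. We prove the classification of invariant layers (Vo et al., 2025, Theorem 3.5) using one scaling and one finite average. No linear independence statement is used.
2. We derive the classification of equivariant layers (their Appendix C.5) from the same scaling and transpositions of neurons.
3. We show that the linear relations among the nonzero stable polynomial terms are spanned by explicit trace identities. This contains their linear dependence theorem (Theorem 3.4, stated formally as Theorem B.6). The first two results do not depend on it.

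### 1.2. Notations

We write $\mathcal M_n^{>0}$ for the group of $n\times n$ matrices $DP$, where $D$ is diagonal with positive diagonal entries and $P$ is a permutation matrix. A vector is treated as a matrix with one column. Elements of $\mathbb R^d$ are multiplied coordinatewise, which defines products of matrices with entries in $\mathbb R^d$. The trace of such a matrix lies in $\mathbb R^d$.

**Organization.** Section 2 describes the weight space and its symmetry group, and Section 3 states the results. Section 4 compares the two proofs, Section 5 discusses earlier work, and Section 6 concludes. Appendices A and B contain the whole proof of the main theorem. Appendix C treats equivariant layers, and Appendix D treats linear relations.

## 2. Background: The Weight Space and Its Symmetry Group

Fix positive integers $L$, $n_0,\dots,n_L$ and $d$. A point $U=([W],[b])$ of the weight space $\mathcal U$ consists of matrices $[W]^{(i)}$ of size $n_i\times n_{i-1}$ and vectors $[b]^{(i)}$ of length $n_i$, for $1\le i\le L$. All entries lie in $\mathbb R^d$. Layer $i$ is *hidden* if $0<i<L$.

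The group

$$G=\{\mathrm{Id}\}\times\mathcal M^{>0}_{n_{L-1}}\times\dots\times\mathcal M^{>0}_{n_1}\times\{\mathrm{Id}\}$$

has elements $g=(g^{(L)},\dots,g^{(0)})$ and acts on $\mathcal U$ by

$$[gW]^{(i)}=g^{(i)}\,[W]^{(i)}\,(g^{(i-1)})^{-1},\qquad [gb]^{(i)}=g^{(i)}\,[b]^{(i)}.\tag{1}$$

Let $\mathcal U'$ be the same space with $d$ replaced by a positive integer $d'$. A map $I:\mathcal U\to\mathbb R^{d'}$ is *$G$-invariant* if $I(gU)=I(U)$ for all $g$ and $U$. A map $E:\mathcal U\to\mathcal U'$ is *$G$-equivariant* if $E(gU)=gE(U)$ for all $g$ and $U$.

## 3. Invariant and Equivariant Polynomial Layers

### 3.1. Stable polynomial terms

We recall the polynomials introduced by Vo et al. and label each by a type that records how it transforms.

**Definition 3.1 (Stable polynomial terms).** Fix arbitrary *connection matrices* $\Psi^{(s)(L,t)}\in\mathbb R^{1\times n_L}$ and $\Psi^{(s,0)(L,t)}\in\mathbb R^{n_0\times n_L}$. The *stable matrices* are the following functions of $U$.

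| Stable matrix | Indices | Type |
|---|---|---|
| $[W]^{(s,t)}=[W]^{(s)}\cdots[W]^{(t+1)}$ | $L\ge s>t\ge0$ | $(s,t)$ |
| $[b]^{(s)}$ | $L\ge s>0$ | $(s,0)$ |
| $[Wb]^{(s,t)(t)}=[W]^{(s,t)}[b]^{(t)}$ | $L\ge s>t>0$ | $(s,0)$ |
| $[bW]^{(s)(L,t)}=[b]^{(s)}\,\Psi^{(s)(L,t)}\,[W]^{(L,t)}$ | $L\ge s>0,\ L>t\ge0$ | $(s,t)$ |
| $[WW]^{(s,0)(L,t)}=[W]^{(s,0)}\,\Psi^{(s,0)(L,t)}\,[W]^{(L,t)}$ | $L\ge s>0,\ L>t\ge0$ | $(s,t)$ |

Their entries are the *stable polynomial terms*. We write $\mathcal X$ for this indexed family of matrices and $\mathcal X(s,t)$ for the subfamily of type $(s,t)$.

Every type $(s,t)$ satisfies $s>0$ and $t<L$. When $g^{(0)}$ multiplies a matrix on the right, we read it as the identity of the appropriate size.

**Proposition 3.2 (Stability; Vo et al., Theorem 3.3).** *For $X\in\mathcal X(s,t)$ and $g\in G$,*

$$X(gU)=g^{(s)}\,X(U)\,(g^{(t)})^{-1}.\tag{2}$$

The maps to be classified are those of the form

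$$I=\Phi_1+\sum_{X\in\mathcal X}\sum_{p,q}\Phi_{X:pq}\,X_{pq},\tag{3}$$

where $\Phi_1\in\mathbb R^{d'}$ and $\Phi_{X:pq}\in\mathbb R^{d'\times d}$. Below, every coefficient other than $\Phi_1$ lies in $\mathbb R^{d'\times d}$.

### 3.2. The classification

**Theorem 3.3 (Invariant layers; Vo et al., Theorem 3.5).** *A map of the form (3) is $G$-invariant if and only if it can be written, with the same connection matrices, as*

$$I=\Phi_1+\sum_{X\in\mathcal X(L,0)}\sum_{p,q}\Phi_{X:pq}\,X_{pq}+\sum_{0<s<L}\ \sum_{X\in\mathcal X(s,s)}\Phi_X\operatorname{tr}X.\tag{4}$$

By the table, $\mathcal X(L,0)$ consists of

$$[W]^{(L,0)},\quad [b]^{(L)},\quad [Wb]^{(L,t)(t)}\ \ (0<t<L),\quad [bW]^{(L)(L,0)},\quad [WW]^{(L,0)(L,0)},$$

and $\mathcal X(s,s)$ consists of $[bW]^{(s)(L,s)}$ and $[WW]^{(s,0)(L,s)}$. Thus (4) is exactly the invariant layer of Vo et al., with its seven sums and its constant.

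Next, let $E=([E(W)],[E(b)]):\mathcal U\to\mathcal U'$ be a map each of whose entries has the form (3), with its own coefficients. Give the output block $[E(W)]^{(i)}$ the type $(i,i-1)$, and the output block $[E(b)]^{(i)}$ the type $(i,0)$.

**Theorem 3.4 (Equivariant layers; Vo et al., Appendix C.5).** *The map $E$ is $G$-equivariant if and only if every output block $F$, of type $(s,t)$, can be written as follows. The coefficients depend only on the block and on the indices displayed.*

- *(a) If $s<L$ and $t>0$:* $\quad F_{jk}=\sum_{X\in\mathcal X(s,t)}\Phi_X\,X_{jk}$.
- *(b) If $s<L$ and $t=0$:* $\quad F_{jk}=\sum_{X\in\mathcal X(s,0)}\sum_q\Phi^{k}_{X:q}\,X_{jq}$.
- *(c) If $s=L$ and $t>0$:* $\quad F_{jk}=\sum_{X\in\mathcal X(L,t)}\sum_p\Phi^{j}_{X:p}\,X_{pk}$.
- *(d) If $s=L$ and $t=0$: each entry $F_{jk}$ has the form (4), with its own coefficients.*

Informally, a block attached to a hidden layer is built from stable matrices of its own type, and hidden indices pass through unchanged. For $L\ge2$, case (a) gives the middle weights, case (b) the first weights and the hidden biases, case (c) the last weights, and case (d) the last bias. For $L=1$, both blocks fall under (d).

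### 3.3. Linear relations

For $0<s<L$, the rule $\operatorname{tr}(AB)=\operatorname{tr}(BA)$ gives the *trace identities*

$$\begin{aligned}
\operatorname{tr}[WW]^{(s,0)(L,s)}-\operatorname{tr}\big(\Psi^{(s,0)(L,s)}\,[W]^{(L,0)}\big)&=0,\\
\operatorname{tr}[bW]^{(s)(L,s)}-\Psi^{(s)(L,s)}\,[Wb]^{(L,s)(s)}&=0.
\end{aligned}\tag{5}$$

As in Vo et al., we state the result on relations for scalar entries. The general case follows by selecting one output coordinate and setting all but one of the $d$ input coordinates to zero.

**Theorem 3.5 (All linear relations).** *Let $d=d'=1$. Omit every stable matrix whose connection matrix is zero, together with its trace identity if it has one. Then (3) vanishes identically if and only if its array of coefficients is a linear combination of the coefficient arrays of the left sides of (5).*

In particular, if (3) vanishes, then $\Phi_1=0$, and each stable matrix not appearing in (5) has zero coefficients or a zero connection matrix. The part of (3) involving $[W]^{(L,0)}$ and the matrices $[WW]^{(s,0)(L,s)}$ vanishes by itself. For each $s$, so does the part involving $[Wb]^{(L,s)(s)}$ and $[bW]^{(s)(L,s)}$. These are the conclusions of Theorem B.6 of Vo et al.

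*Remark.* Theorem 3.5 says exactly when two coefficient arrays define the same layer. Also, (5) shows that the traces in (4) can be absorbed into the first sum, so removing them does not change the class of invariant layers.

## 4. Comparison with the Original Proof

Both proofs begin with the transformation rule (2). The table lists what each needs afterwards. Numbers in the middle column refer to Vo et al. (2025).

| Step | Original proof | Present proof |
|---|---|---|
| Independence of terms | Lemmas B.2–B.5, resting on the case analysis of Lemma B.8 | Not needed |
| Separation of terms | Comparison of monomials, leading to Theorem B.6 and Corollary B.7 | Eigenvalues of one scaling |
| Invariant layers | Eight families of constraints | One average |
| Equivariant layers | Eight families for the weights and eight for the biases | The same scaling, then transpositions |

The present proof never expands a stable term into monomials. It uses only (2), so zero connection matrices and layers of width one need no separate treatment.

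## 5. Related Work

**Equivariant Neural Functional Networks.** Navon et al. (2023) and Zhou et al. (2023) classified the permutation equivariant linear layers on weight spaces. Our treatment of one output block at a time follows Navon et al. Scaling symmetries were incorporated by Tran et al. (2024) through parameter sharing and by Kalogeropoulos et al. (2024) through message passing. The stable terms, their transformation rule, and the statements of Theorems 3.3 and 3.4 are due to Vo et al. (2025). They also rescale whole layers to resolve some constraints in their Appendix C.4. We know of no earlier proof of these two theorems other than theirs.

**Alternatives to Parameter Sharing.** The work closest in aim to ours is that of Sverdlov, Springer and Dym (2025), who shortened the classification of permutation equivariant linear layers using irreducible representations and Schur's lemma. Their weight-space theorem concerns permutations and linear maps, whereas the problem here involves scalings and a linearly dependent family of polynomials. Liu and Kileel (2026) give general algorithms for computing polynomial invariants and covariants up to a prescribed degree.

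**Classical Invariant Theory.** Our tools are standard. Keeping the terms fixed by a diagonal group and then averaging over a finite group is an instance of the Reynolds operator (Sturmfels, 2008; Derksen and Kemper, 2015). Such averaging has been used to build equivariant networks, for example by Sannai et al. (2021). Replacing a diagonal group by one element with multiplicatively independent entries is also a familiar device. Our contribution is to show that these tools remove the need for the dependence analysis in this classification.

## 6. Conclusion

The invariant and equivariant layers of MAGEP-NFN can be read off from the types of the stable matrices. One scaling selects the admissible terms, and permutations produce the shared coefficients. The linear relations among the terms are a separate question, which the trace identities answer.

Like the original theorems, our results classify layers within the span of the stable polynomial terms, for the symmetry group of ReLU networks. Theorem 3.3 also holds for the sign-flipping symmetries of odd activations, as noted in Appendix B. We do not claim Theorem 3.4 for that group, under which transposed stable matrices can also transform like weight matrices.

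---

# Supplement

## A. Stable Polynomial Terms

**Proof of Proposition 3.2.** Substitute (1) into the product that defines $X$. Between two adjacent weight or bias factors, $(g^{(i)})^{-1}g^{(i)}$ cancels. The only group factors adjacent to a connection matrix are $(g^{(0)})^{-1}$ and $g^{(L)}$, which are identities. The two outer factors remain, giving (2). ∎

Assign distinct primes $h^{(i)}_p$ to all hidden neurons $(i,p)$, where $0<i<L$ and $1\le p\le n_i$. Put $h^{(0)}_p=h^{(L)}_p=1$, and let $h\in G$ be the element with $h^{(i)}=\operatorname{diag}(h^{(i)}_1,\dots,h^{(i)}_{n_i})$. For $X\in\mathcal X(s,t)$, equation (2) gives

$$X_{pq}(hU)=\frac{h^{(s)}_p}{h^{(t)}_q}\,X_{pq}(U).\tag{6}$$

We call this fraction the *multiplier* of the summand $\Phi_{X:pq}X_{pq}$ in (3). The constant $\Phi_1$ has multiplier $1$.

**Lemma A.1 (Selection).** *Suppose that $I$ has the form (3) and that $I(hU)=\lambda I(U)$ for all $U$. Then $I$ equals the sum of its summands with multiplier $\lambda$.*

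*Proof.* Define a linear operator $T$ on maps $f:\mathcal U\to\mathbb R^{d'}$ by $(Tf)(U)=f(hU)$. Choose a real polynomial $Q$ with $Q(\lambda)=1$ that vanishes at each of the finitely many multipliers different from $\lambda$. Whenever $Tf=\mu f$, we have $Q(T)f=Q(\mu)f$. Hence $Q(T)$ fixes $I$, fixes the summands with multiplier $\lambda$, and sends the other summands to zero. Apply $Q(T)$ to both sides of (3). ∎

## B. Invariant Polynomial Layers

**Proof of Theorem 3.3.** By (2), the group $G$ fixes each matrix of type $(L,0)$ and conjugates each matrix of type $(s,s)$. Conjugation preserves the trace, so (4) is invariant.

Conversely, let (3) be invariant. Since the primes are distinct, and since $s>0$ and $t<L$, the multiplier $h^{(s)}_p/h^{(t)}_q$ equals $1$ exactly when $(s,t)=(L,0)$ or $(s,p)=(t,q)$. Lemma A.1 with $\lambda=1$ therefore gives

$$I=\Phi_1+\sum_{X\in\mathcal X(L,0)}\sum_{p,q}\Phi_{X:pq}X_{pq}+\sum_{0<s<L}\ \sum_{X\in\mathcal X(s,s)}\sum_p\Phi_{X:pp}X_{pp}.\tag{7}$$

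Evaluate (7) at $gU$ and average over the finitely many $g\in G$ whose components are permutation matrices. The left side, the constant and the first sum are unchanged. For $X\in\mathcal X(s,s)$, the value $X_{pp}(gU)$ runs equally often through the diagonal entries of $X(U)$, so its average is $\operatorname{tr}X(U)/n_s$. We obtain (4) with

$$\Phi_X=\frac1{n_s}\sum_{p}\Phi_{X:pp}.\qquad ∎$$

*Remark (Sign flips).* The theorem remains true if each $\mathcal M^{>0}_{n_i}$ is replaced by the group of signed permutation matrices. To reach (7), average (3) over all choices of signs $\varepsilon^{(i)}_p$ at the hidden neurons, with $\varepsilon^{(0)}_p=\varepsilon^{(L)}_p=1$. The average of $\varepsilon^{(s)}_p\varepsilon^{(t)}_q$ is $1$ for the terms retained in (7) and $0$ for the others. The rest of the proof is unchanged.

## C. Equivariant Polynomial Layers

**Proof of Theorem 3.4.** By (1), the map $E$ is equivariant exactly when each output block $F$, of type $(s,t)$, satisfies

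$$F(gU)=g^{(s)}\,F(U)\,(g^{(t)})^{-1}.\tag{8}$$

In case (d), this says that every entry of $F$ is invariant, so Theorem 3.3 applies. It remains to treat (a)–(c).

Those formulas satisfy (8). Indeed, each $X$ in them obeys the same rule by (2), and the coefficients mix only the $d$ feature coordinates and the indices on which $G$ acts trivially.

Conversely, assume (8). Then $F_{jk}(hU)=\lambda F_{jk}(U)$, where $\lambda=h^{(s)}_j/h^{(t)}_k$. Because $s>t$ and $(s,t)\ne(L,0)$, this fraction is in lowest terms and differs from $1$. Every multiplier (6) other than $1$ is also in lowest terms. Moreover:

- a prime numerator identifies a hidden layer and a row, while numerator $1$ identifies layer $L$;
- a prime denominator identifies a hidden layer and a column, while denominator $1$ identifies layer $0$.

Lemma A.1 therefore expresses $F_{jk}$ using only entries $X_{pq}$ with

$$X\in\mathcal X(s,t),\qquad p=j\ \text{ if } s<L,\qquad q=k\ \text{ if } t>0.$$

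This is the required formula, except that its coefficients might still depend on the hidden indices among $j,k$.

To remove that dependence, take the formula in which those hidden indices equal $1$. Evaluate it at $gU$, where $g$ exchanges neurons $1$ and $j$ of layer $s$ if $s<L$, and exchanges neurons $1$ and $k$ of layer $t$ if $t>0$. These choices are compatible because $s\ne t$. By (2) and (8), the result is the formula for $F_{jk}$ with the same coefficients. ∎

## D. Linear Relations among Stable Polynomial Terms

Nothing in this appendix is used in Appendices A–C. Throughout, $d=d'=1$, and matrices whose connection matrix is zero are omitted.

**Lemma D.1.** *The entries of any one stable matrix are linearly independent over $\mathbb R$.*

*Proof.* This is clear for $[b]^{(s)}$. For the other matrices, substitute $[W]^{(i)}=u_iv_{i-1}^\top$, where the $u_i$ and $v_i$ are vectors of distinct indeterminates. Put $c_{s,t}=\prod_{t<i<s}v_i^\top u_i$. Writing $\Psi$ for the relevant connection matrix, we obtain

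$$\begin{aligned}
[W]^{(s,t)}&=c_{s,t}\cdot u_sv_t^\top,\\
[Wb]^{(s,t)(t)}&=c_{s,t}\,(v_t^\top[b]^{(t)})\cdot u_s,\\
[bW]^{(s)(L,t)}&=c_{L,t}\,(\Psi u_L)\cdot[b]^{(s)}v_t^\top,\\
[WW]^{(s,0)(L,t)}&=c_{s,0}\,c_{L,t}\,(v_0^\top\Psi u_L)\cdot u_sv_t^\top.
\end{aligned}$$

In each line, the entries are distinct monomials multiplied by one common nonzero polynomial. They are linearly independent because a real polynomial ring has no zero divisors. Any relation among the original entries would survive the substitution, so there is none. ∎

**Proof of Theorem 3.5.** Linear combinations of the left sides of (5) vanish. Conversely, suppose that (3) vanishes. Setting $U=0$ gives $\Phi_1=0$. Write $f_X=\sum_{p,q}\Phi_{X:pq}X_{pq}$, so that $\sum_X f_X=0$.

*Step 1: separate by degree.* Each stable matrix is homogeneous in every block $[W]^{(i)}$ and $[b]^{(i)}$. Hence the sum of the $f_X$ vanishes within each class of matrices having the same list of degrees. These degrees are as follows.

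| Matrix | Degree in $[W]^{(i)}$ | Bias factor |
|---|---|---|
| $[W]^{(s,t)}$ | $\mathbf 1_{t<i\le s}$ | none |
| $[WW]^{(s,0)(L,t)}$ | $\mathbf 1_{i\le s}+\mathbf 1_{i>t}$ | none |
| $[b]^{(s)}$ | $0$ | $[b]^{(s)}$ |
| $[Wb]^{(s,t)(t)}$ | $\mathbf 1_{t<i\le s}$ | $[b]^{(t)}$ |
| $[bW]^{(s)(L,t)}$ | $\mathbf 1_{i>t}$ | $[b]^{(s)}$ |

Consider the second row. If $s>t$, the degree is $2$ exactly for $t<i\le s$. If $s<t$, it is $0$ exactly for $s<i\le t$, and it is $1$ at both $i=1$ and $i=L$. In either case, the degrees determine $(s,t)$ and differ from all those in the first row. In the other rows, the bias factor and the interval of weights determine the indices.

Thus the only classes that can have more than one member are

$$\{[W]^{(L,0)}\}\cup\{[WW]^{(s,0)(L,s)}:0<s<L\}$$

and, for each $0<s<L$,

$$\{[Wb]^{(L,s)(s)},\ [bW]^{(s)(L,s)}\}.$$

*Step 2: remove the matrices of type $(s,s)$.* Let $X$ have type $(s,s)$. By (2), $f_X$ is unaffected by $g^{(r)}$ for $r\ne s$. The other members $Y$ of its class have type $(L,0)$ or type $(r,r)$ with $r\ne s$. Hence $f_X=-\sum_Yf_Y$ is unaffected by $g^{(s)}$ as well, and so $f_X$ is invariant.

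The selection and averaging in Appendix B, applied to $f_X$ alone, give $f_X=c_X\operatorname{tr}X$ for some $c_X\in\mathbb R$. By Lemma D.1, the coefficient matrix $(\Phi_{X:pq})$ equals $c_X\,\mathrm{Id}$.

For every such $X$, subtract $c_X$ times its trace identity from (3). The sum within each class still vanishes, and it now involves only one matrix. By Lemma D.1, all remaining coefficients are zero. ∎
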